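\documentclass[12pt,a4paper,oneside]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{EXAMPLE}{Example}[section]
\newenvironment{example}{\begin{EXAMPLE}\small\rm}{\end{EXAMPLE}}

\newcommand{\END}{\mbox{$\Box$}}
\newcommand{\PT}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\QA}{\mathrm{QA}}
\newcommand{\PRE}{\mathrm{Pre}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\tok}[2]{\langle #1 : #2 \rangle}
\newcommand{\NIL}{[\,]}
\newcommand{\TT}[1]{\ulcorner #1 \urcorner}

\begin{document}

\title{The Feder--Vardi Dichotomy Fails for Non-Ground Facts in Logic Programming unless $\PT=\NP$}
\author{Claude}
\date{Autonomous unpublished manuscript}
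\maketitle

\begin{abstract}
Fix a finite set of facts, and ask whether a given conjunction of atoms and
equations has an answer. This is the problem of composing, consistently,
answers that were computed for the atoms in parallel. For ground facts it is
in $\PT$ or $\NP$-complete, by the theorem of Bulatov and Zhuk. We show that
this dichotomy does not extend to facts with variables. If $\PT\neq\NP$, then
for some finite set of facts the problem is neither in $\PT$ nor
$\NP$-complete, and it is undecidable which sets of facts are tractable.
Every $\NP$ search problem with polynomially many witnesses, for instance
integer factoring, is polynomial-time Turing equivalent to the problem for
some finite set of facts. These results allow arbitrary terms in queries, and
they remain true when disequations are allowed too. For function-free queries
every language in $\NP$ occurs, up to the same equivalence.
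\end{abstract}

\section{Introduction}\label{sc:intr}

An answer to a query can be written as an existentially quantified system of
equations. Komara~\cite{Komara} develops SLD-resolution on this basis and
points out an advantage for concurrent languages: answers obtained
independently for several atoms are composed by taking their conjunction,
provided that it is consistent. If each atom comes with one answer, the
consistency test is unification, which takes linear time~\cite{PW}. In this
paper we study the cost of composition when each atom comes with finitely many
answers and a consistent choice has to be found.

Let $P$ be a fixed finite set of facts, which may contain variables and
function symbols. We denote by $\QA(P)$ the problem of deciding whether a given
conjunction of atoms and equations has an answer with respect to $P$. The same
problems arise from nonrecursive definite programs and from the finite stages
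of the immediate consequence operator, since these are described by finitely
many facts \cite[Lemma~A.7]{Komara}. In other terms, $\QA(P)$ is the constraint
satisfaction problem (CSP) of the Herbrand universe, equipped with its
constructors and with finitely many relations defined by disjunctions of
answers. It belongs to $\NP$.

Suppose that $P$ is ground. Once the equations of a query are solved, each atom
restricts its variables by one of finitely many relations on the subterms of
$P$. Hence $\QA(P)$ is equivalent to a CSP over a finite domain, and every such
CSP arises in this way. Feder and Vardi~\cite{FV} conjectured, and
Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved, that each of these problems
is in $\PT$ or $\NP$-complete. The criterion separating the two cases is
decidable. Since unification itself is easy, one might expect a similar
classification for facts with variables. We show that there is none, unless
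$\PT=\NP$.

Several infinite structures do have such a classification. There is a dichotomy
for the relations definable in unary structures~\cite{BM}, in the ordered
integers~\cite{BMM,Pieper} and in infinite regular trees~\cite{Pieper}. On the
other hand, every decision problem is equivalent to the CSP of some infinite
structure~\cite{BG}, and even stable $\omega$-categorical structures can have
undecidable CSPs~\cite{BBHS}. The structures in these negative results are
built for the purpose. Here the domain is the ordinary Herbrand universe, every
element has a name, and the relations are given by facts. For the complexity of
logic programs that are part of the input we refer to~\cite{DEGV}.

A known way to refute a dichotomy is to check by a monotone derivation that an
instance has a prescribed form, and to impose hard constraints only when the
check succeeds. The idea goes back to the results on monotone SNP in~\cite{FV}.
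It meets two difficulties in our setting:
\begin{enumerate}
\item[(a)]
 A query can take any term apart by equations. It can therefore write a
 positive outcome into the place where the check is recorded, without running
 the check.
\item[(b)]
 A query can repeat and recombine pieces of the intended encoding. Parts of an
 easy formula may be hard, and a single reusable gadget for a hard Boolean
 constraint makes the whole problem $\NP$-complete.
\end{enumerate}

Our approach is to record the outcome beneath one of two function symbols,
selected by the value of a Boolean variable. To reach the record, a query has
to name the symbol, and this fixes the variable. So every Boolean variable
keeps its own record, which can be forged only if the variable has become a
constant. We use these records to ensure that a constraint on a genuine
variable takes effect only together with an entire prescribed formula. Finally,
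each variable of the formula contains the next one as a subterm. Copies of the
formula can then overlap only as the branches of a tree do. The records
resemble the statements ``$X$ says $S$'' of access control logics~\cite{ABLP},
and the all-or-nothing requirement resembles reliable broadcast with faulty
participants~\cite{Bracha}. No result from these areas is used.

The main result (Theorem~\ref{cl:main}) assigns to every $\NP$ search problem a
finite set $P$ of facts such that $\QA(P)$ is at least as hard as finding a
witness, and at most as hard as listing all witnesses. It follows that search
problems with polynomially many witnesses are represented exactly
(Theorem~\ref{cl:few}). If $\PT\neq\NP$, it also follows that there is no
dichotomy (Theorem~\ref{cl:ladner}) and that tractability is undecidable
(Theorem~\ref{cl:undec}).

\section{Notation and Definitions}\label{sc:basic}

We write $\equiv$ for syntactical identity. Lists are written $\NIL$,
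$[t\,|\,L]$ and $[t_1,\ldots,t_n]$. For a number $i$ we put
$\hat\imath\equiv\sy{s}^i(0)$. For a binary word $x$, the term $\hat x$ is the
list of its letters, which are the constants $0$ and $1$.

\paragraph{Facts and queries}
A {\em fact\/} is an atom. A {\em query\/} is a conjunction of atoms and
equations; existential quantifiers can be dropped after renaming the bound
variables. An {\em extended query\/} may also contain disequations $s\neq t$.
A {\em solution\/} of $Q$ with respect to a set $P$ of facts is a substitution
$\sigma$ such that
\begin{enumerate}
\item[(a)] $A\sigma$ is an instance of a fact of $P$ for each atom $A$ of $Q$,
\item[(b)] $s\sigma\equiv t\sigma$ for each equation and
 $s\sigma\not\equiv t\sigma$ for each disequation of $Q$.
\end{enumerate}
We say that $Q$ {\em succeeds\/} if it has a solution. A query without
disequations succeeds iff it has a computed answer in the sense
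of~\cite{Komara}. It makes no difference whether solutions are required to be
ground, as long as the language contains $0$ and $\sy{s}$. Indeed, replacing
the $i$-th remaining variable by $\sy{s}^{iN}(0)$, for a large $N$, preserves
all disequations.

We denote by $\QA^0(P)$, $\QA(P)$ and $\QA^{\neq}(P)$ the problem of deciding
success for queries without function symbols, for all queries, and for all
extended queries, respectively. Each of these is a special case of the next.
All three are in $\NP$, since we can guess a fact for each atom and unify. We
represent a most general unifier by a graph in which identical subterms are
shared. This graph has linear size and is computable in polynomial
time~\cite{PW}.

\paragraph{Search problems}
A {\em search problem\/} $W$ assigns to each binary word $x$ a set
$W(x)\subseteq\{0,1\}^{\ell(x)}$ of {\em witnesses}. Here $\ell(x)\geq1$ is
polynomially bounded, and both $\ell$ and the relation $a\in W(x)$ are computed
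by given polynomial-time machines. We put
\[
 L(W)=\{x\mid W(x)\neq\emptyset\},\qquad
 \PRE(W)=\{(x,a)\mid a\text{ is a prefix of a word in }W(x)\}.
\]
The sets $L(W)$ are exactly the languages in $\NP$. All reductions below run in
polynomial time.

From $x$ we can compute in polynomial time a system $\Phi_x$ of Boolean
equations
\[ \xi_k=\neg(\xi_i\wedge\xi_j) \]
in variables $\xi_0,\ldots,\xi_{m-1}$, $m=m_x$, with the following properties.
Every variable occurs in some equation. Restriction to the first $\ell(x)$
variables maps the solutions of $\Phi_x$ bijectively onto $W(x)$, and the
inverse map is computable in polynomial time. To obtain $\Phi_x$, take a NAND
circuit that tests $a\in W(x)$ and mentions every input. Then force its output
$\xi$ to be $1$ by the equation $\xi=\neg(\xi\wedge\xi')$ with a new variable
$\xi'$. We identify the displayed equation with the {\em triple\/} $(i,j,k)$,
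and write $K_x$ for the list
$[\hat\imath_1,\hat\jmath_1,\hat k_1,\hat\imath_2,\hat\jmath_2,\hat k_2,\ldots]$
of all entries of the triples.

\paragraph{Definite programs}
Let $\Pi$ be a definite program and $\Delta$ a set of atoms. An atom is
{\em derivable\/} from $\Pi$ and $\Delta$ if it lies in the least set that
contains $\Delta$ and is closed under the instances of the clauses of $\Pi$.
The members of $\Delta$ are not instantiated.

\begin{lemma}\label{cl:code}
 From $W$ one can construct a definite program $\Pi_0$ whose derivable atoms
 with predicate $\sy{code}$ are exactly the ground atoms
 $\sy{code}(\hat x,\hat m_x,K_x)$. A derivation of this atom can be computed
 from $x$ in polynomial time.
\end{lemma}

{\bf Proof:}
This is the usual simulation of Turing machines by definite clauses
(see~\cite{Tarnlund,DEGV}). The program checks by recursion that the first
argument is a list of zeros and ones. It then runs the deterministic machine
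that computes $\Phi_x$, with one clause application for each step, and converts
the final tape into the other two arguments.
\END

\section{Sealed Terms}\label{sc:seal}

In this section we describe a class of programs for which unification reduces
every extended query to a propositional formula.

\paragraph{Bits and tokens}
We reserve the function symbols $e_0,e_1$ (unary), $b_0,b_1$ (binary) and
$c_0,c_1$ (of arity four). The index of such a symbol is a truth value. It is
convenient to move the indices of $b_i$ and $c_i$ into an argument. So let $b$
and $c$ be two auxiliary symbols, which are not available in programs or
queries. An {\em abstract term\/} is a term that uses $b,c$ in place of
$b_0,b_1,c_0,c_1$. The {\em translation\/} $t^*$ of a term $t$ is defined by
\[
 b_i(z,u)^*\equiv b(e_i(z^*),u^*),\qquad
 c_i(z,u,S,f)^*\equiv c(e_i(z^*),u^*,S^*,f^*).
\]
It fixes variables and commutes with all other symbols. We translate atoms and
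substitutions in the same way, so that $(t\sigma)^*\equiv t^*\sigma^*$. We use
the following names for abstract terms:
\begin{enumerate}
\item[(a)] $e_i(z)$ is a {\em truth term\/} with {\em value\/} $i$.
\item[(b)] $b(\alpha,u)$ is a {\em bit\/} with {\em label\/} $\alpha$ and
 {\em content\/} $u$.
\item[(c)] $c(\alpha,u,S,f)$ is a {\em token\/} with {\em owner\/}
 $b(\alpha,u)$, {\em statement\/} $S$ and {\em flag\/} $f$.
\end{enumerate}
If the label of a bit, or the flag of a token, is a truth term, then its value
is also called the value of the bit or token. An abstract term is
{\em proper\/} if the first argument of every occurrence of $b$ or $c$ in it is
a truth term. Translation is a bijection from terms onto proper abstract terms.

\paragraph{Schemas}
A {\em bit pattern\/} $X$ is an abstract term $b(\alpha_X,u_X)$, where $u_X$ is
an ordinary variable and $\alpha_X$ is a variable reserved for $X$. A
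{\em token pattern\/} $\tok{X}{S}$ is an abstract term $c(\alpha_X,u_X,S,f)$,
where $f$ is a variable reserved for the pair $X,S$. The statement $S$ is built
from ordinary variables, unreserved function symbols and smaller patterns.
Reserved variables occur only in the places just described.

A {\em schema\/} is a propositional formula $\chi$ whose atomic parts are
patterns $p_1,\ldots,p_k$. It has its own predicate symbol $r_\chi$, and its
{\em head\/} is $H_\chi\equiv r_\chi(p_1,\ldots,p_k)$. By the {\em patterns
of\/} $\chi$ we mean all patterns that occur in $H_\chi$ at any depth, together
with their owners.

Consider an assignment $\nu$ of truth values to the patterns of $\chi$ which
satisfies $\chi$. In $H_\chi$ replace the reserved variable of each pattern $p$
by $e_{\nu(p)}(z_p)$, where $z_p$ is a new variable. The result is proper, so
it is the translation of an atom. The finitely many atoms obtained in this way
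are the {\em facts of\/} $\chi$.

\begin{example}
 Let $\sy{a}$ be a constant. The schema $\tok{X}{\sy{a}}$ has the two facts
 \[ r(c_0(z,u,\sy{a},e_1(z')))\quad\text{and}\quad r(c_1(z,u,\sy{a},e_1(z'))). \]
 The query $r(v)$ forces the token $v$ to have value $1$ and leaves the value
 of its owner free. An equation that exposes the flag has the form
 $v=c_i(\ldots)$, and it gives the owner the value $i$.
\end{example}

\begin{lemma}\label{cl:facts}
 An atom $A$ is an instance of a fact of $\chi$ iff $A^*\equiv H_\chi\eta$ for
 an abstract substitution $\eta$ such that $p\eta$ has a value for every
 pattern $p$ of $\chi$, and these values satisfy $\chi$.
\end{lemma}

{\bf Proof:}
The condition says that $A^*$ is an instance of the translation of a fact of
$\chi$. The terms substituted into that fact are subterms of $A^*$. They are
therefore proper, and so they are translations.
\END

\paragraph{The propositional form of a query}
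Let $P$ consist of the facts of finitely many schemas, and let $Q$ be an
extended query. We may assume that every atom $A$ of $Q$ has a predicate
$r_\chi$, since otherwise $Q$ fails. For each such $A$ take a {\em copy\/} of
$\chi$ with new variables. Let $\theta$ be a most general unifier of the
equations $A^*=H_\chi$ for all these copies, together with the translated
equations of $Q$. Let $U$ consist of all subterms of the terms $s^*\theta$,
where $s$ is a term of $Q$, and of the owners of the tokens among them. Then
$p\theta\in U$ for each pattern $p$ of a copy. If $p$ is a token pattern, we
call $p\theta$ a {\em token of\/} $Q$.

We say that $Q$ is {\em admissible\/} if
\begin{enumerate}
\item[(a)] $\theta$ exists, and $s^*\theta\not\equiv t^*\theta$ for each
 disequation $s\neq t$ of $Q$,
\item[(b)] the label of each bit in $U$, and the flag of each token of $Q$, is
 a variable or a truth term.
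\end{enumerate}
Suppose that this holds. A bit in $U$ is {\em sealed\/} if its label is a
variable, and {\em open\/} otherwise. A token is sealed or open according as
its owner is. Introduce a propositional variable $q_t$ for each $t\in U$ that
is a variable, a sealed bit or a sealed token. For a bit $t\in U$ or a token
$t$ of $Q$ put
\[
 \pi(t)=\begin{cases}
  q_t & \text{if $t$ is sealed,}\\
  q_f & \text{if $t$ is an open token whose flag is a variable $f$,}\\
  \text{the value of $t$} & \text{otherwise.}
 \end{cases}
\]
The {\em propositional form\/} $\Psi_Q$ of $Q$ is the conjunction of all the
copies, with each atomic part $p$ replaced by $\pi(p\theta)$. Admissibility can
be tested, and $\Psi_Q$ can be computed, in polynomial time.

\begin{proposition}[Propositional Form]\label{cl:form}
 An extended query $Q$ succeeds iff it is admissible and $\Psi_Q$ is
 satisfiable.
\end{proposition}

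The proof is given in the Appendix. The important point is that a sealed token
has a propositional variable of its own. Whatever equations $Q$ contains, this
variable is constrained only by the schemas that mention the token. Open tokens
have no such protection.

\section{Complexity of Query Answering}\label{sc:compl}

We now state the main result.

\begin{theorem}\label{cl:main}
 From a search problem $W$ one can effectively construct a finite set $P$ of
 facts with the following properties:
 \begin{enumerate}
 \item[(a)]
  $\PRE(W)$ is many-one reducible to $\QA(P)$, and $L(W)$ is many-one
  reducible to $\QA^0(P)$.
 \item[(b)]
  From an extended query $Q$ one can compute in polynomial time a set $I(Q)$
  of words. Given $Q$ and the lists $W(x)$ for $x\in I(Q)$, one can decide
  whether $Q$ succeeds in time polynomial in the total length of these data.
 \item[(c)]
  $\QA^0(P)$ is Turing equivalent to $L(W)$.
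 \end{enumerate}
\end{theorem}

\paragraph{The program}
We begin with a definite program $\Pi$ that recognizes encodings of the systems
$\Phi_x$. It consists of the program $\Pi_0$ of Lemma~\ref{cl:code} and the
following clauses, in which all predicates except $\sy{code}$ are new:
\begin{align*}
 \sy{block}(L)&\leftarrow
   \sy{code}(v,i,K)\wedge\sy{up}(i,y,v)\wedge\sy{gates}(K,y,L)\\
 \sy{up}(0,y,y)&\leftarrow\\
 \sy{up}(\sy{s}(i),y,z)&\leftarrow \sy{link}(y,u)\wedge\sy{up}(i,u,z)\\
 \sy{gates}(\NIL,y,\NIL)&\leftarrow\\
 \sy{gates}([i,j,k\,|\,K],y,[g_1,g_2,g_3\,|\,L])&\leftarrow
   \sy{up}(i,y,y_1)\wedge\sy{up}(j,y,y_2)\wedge\sy{up}(k,y,y_3)\\
  &\qquad\wedge\sy{gate}(y_1,y_2,y_3,g_1,g_2,g_3)\wedge\sy{gates}(K,y,L)
\end{align*}
There are no clauses for $\sy{link}$ and $\sy{gate}$. The program $\Pi$ is not
a part of $P$. We regard its predicates, including these two, as function
symbols, so that its atoms can be statements of tokens. We also use four new
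function symbols $\sy{go}$, $\sy{safe}$, $\sy{wait}$ and $\sy{leads}$.

The set $P$ consists of the facts of the schemas below. Here $X,Y,Y_r,Z$ are
bit patterns. The letters $g,h,w,w',g_r$ abbreviate token patterns where this
is stated. All other variables are ordinary.
\begin{enumerate}
\item[(1)]
 $\tok{X}{B_1}\wedge\ldots\wedge\tok{X}{B_k}\rightarrow\tok{X}{A}$,
 for each clause $A\leftarrow B_1\wedge\ldots\wedge B_k$ of $\Pi$.
\item[(2)]
 $\tok{X}{\sy{link}(Y,u_Y)}$.
\item[(3)]
 $\tok{X}{\sy{gate}(Y_1,Y_2,Y_3,g_1,g_2,g_3)}\ \wedge\
  \bigl(g_1\wedge g_2\wedge g_3\rightarrow
  (Y_3\leftrightarrow\neg(Y_1\wedge Y_2))\bigr)$,\\
 where $g_r\equiv\tok{Y_r}{\sy{go}(Y_1,Y_2,Y_3)}$ for $r=1,2,3$.
\item[(4)]
 $\tok{X}{\sy{block}(L)}\rightarrow\tok{X}{\sy{safe}(L)}$.
\item[(5)]
 $\tok{X}{\sy{safe}([g\,|\,L])}\wedge\tok{X}{\sy{leads}(w,L,g)}\wedge w
  \rightarrow\tok{X}{\sy{safe}(L)}$,\\
 where $w\equiv\tok{Y}{S}$.
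\item[(6)]
 $\tok{X}{\sy{safe}([g\,|\,L])}\rightarrow\tok{X}{\sy{wait}(L,g)}$.
\item[(7)]
 $(w\wedge h\rightarrow w')\ \wedge\
  \bigl(\tok{X}{\sy{leads}(w',L,g)}\rightarrow
  \tok{X}{\sy{leads}(w,[h\,|\,L],g)}\bigr)$,\\
 where $h\equiv\tok{Z}{S}$, $w\equiv\tok{Y}{\sy{wait}([h\,|\,L],g)}$ and
 $w'\equiv\tok{Y}{\sy{wait}(L,g)}$.
\item[(8)]
 $(w\rightarrow g)\ \wedge\ \tok{X}{\sy{leads}(w,\NIL,g)}$,\\
 where $g\equiv\tok{Y}{\sy{go}(y_1,y_2,y_3)}$ and
 $w\equiv\tok{Y}{\sy{wait}(\NIL,g)}$.
\end{enumerate}

The second conjunct of (3), called the {\em gate condition}, is the only
constraint on the values of bits. It takes effect when each of its three bits
consents by a $\sy{go}$ token. The consents needed for a system $\Phi_x$ are
arranged in a list. A bit promises, by a $\sy{wait}$ token, to give a consent
once all later consents in the list have been given. It makes the promise only
after checking that all earlier consents have been promised and will in fact
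follow. Schemas (7) and (8) make the last check possible: the atom that records
a $\sy{leads}$ statement also imposes the implication that the statement is
about.

The intended queries give the lower bound. The next proposition is proved in
the Appendix.

\begin{proposition}[Encoding]\label{cl:encoding}
 From $x$ one can compute in polynomial time a function-free query $Q_x$ with
 distinguished variables $v_0,\ldots,v_{m_x-1}$ such that the following holds.
 Every solution of $Q_x$ maps each $v_j$ to a term of the form
 $b_{a_j}(\ldots)$, and the tuples $(a_0,\ldots,a_{m_x-1})$ obtained in this way
 are exactly the solutions of $\Phi_x$.
\end{proposition}

\paragraph{Arbitrary queries}
For the upper bound consider any admissible extended query $Q$. Let $\Psi'_Q$
be $\Psi_Q$ without the gate conditions. It is a conjunction of Horn clauses,
in which the variables of the bits do not occur. If it is unsatisfiable, then
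$Q$ fails. Assume that it is satisfiable, and compute its least model by
forward chaining.

A term is {\em on\/} if it is a token $t$ of $Q$ and $\pi(t)$ is true in the
least model. A list $[t_1,\ldots,t_n]$, $n\geq0$, is {\em all on\/} if every
$t_i$ is on. A triple $(Z_1,Z_2,Z_3)$ of bits is {\em active\/} if it is
$(Y_1\theta,Y_2\theta,Y_3\theta)$ for a copy of (3) whose tokens
$g_1\theta,g_2\theta,g_3\theta$ are on. A {\em valuation\/} assigns truth
values to the bits in $U$ and gives each open bit its own value. Tokens occur
in the gate conditions only as premises. Hence Proposition~\ref{cl:form} gives:
\begin{equation}\label{eq:active}
 \text{$Q$ succeeds iff some valuation satisfies $Z_3=\neg(Z_1\wedge Z_2)$
 for all active triples.}
\end{equation}

Let $\Delta$ consist of the atoms $\sy{link}(t,u)$, where $t\in U$ is a bit
with content $u$, and of the atoms $\sy{gate}(Y_1,Y_2,Y_3,g_1,g_2,g_3)\theta$
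for the copies of (3). In what follows, derivable means derivable from $\Pi$
and $\Delta$. A term is {\em covered\/} if it is a member of a list $\Lambda$
such that $\Lambda$ is all on and $\sy{block}(\Lambda)$ is derivable.

\begin{lemma}[Soundness of Sealed Tokens]\label{cl:sound}
 Let $t$ be a sealed token that is on, and let $S$ be its statement.
 \begin{enumerate}
 \item[(a)] If $S$ is an atom of the language of $\Pi$, then $S$ is derivable.
 \item[(b)] If $S\equiv\sy{safe}(L)$ and $L$ is all on, then every member of
  $L$ is covered.
 \item[(c)] If $S\equiv\sy{wait}(L,g)$ and $[g\,|\,L]$ is all on, then $g$ is
  covered.
 \item[(d)] If $S\equiv\sy{leads}(w,L,g)$ and $[w\,|\,L]$ is all on, then $g$
  is on.
 \item[(e)] If $S\equiv\sy{go}(y_1,y_2,y_3)$, then $t$ is covered.
 \end{enumerate}
\end{lemma}

{\bf Proof:}
We use induction on the step at which forward chaining sets $q_t$ to true. The
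word ``on'' always refers to the final model. Since $\pi(t')=q_t$ only for
$t'\equiv t$, the token $t$ is the conclusion of a Horn clause in some copy,
and the premises of this clause were true before that step. A premise with the
same owner as $t$ is sealed, so the induction hypothesis applies to it. We go
through the possible clauses and omit $\theta$ from the notation.

In (1) the atoms $B_1,\ldots,B_k$ are derivable, and hence so is $A$. In (2)
and (3) the statement belongs to $\Delta$. In (4) the atom $\sy{block}(L)$ is
derivable, so (b) holds by the definition of a covered term.

In (5) suppose that $L$ is all on. The premise $w$ is on, so $g$ is on by (d)
for the second premise. Thus $[g\,|\,L]$ is all on, and its members are covered
by (b) for the first premise. In (6), claim (c) is immediate from (b) for the
premise.

Consider the first clause of (7), so that $t\equiv w'$. The premise $w$ has the
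same owner, and the premise $h$ is on. If $[g\,|\,L]$ is all on, then so is
$[g,h\,|\,L]$, and $g$ is covered by (c) for $w$.

Consider the second clause of (7), and suppose that $[w,h\,|\,L]$ is all on.
The least model satisfies the first clause of the same copy, so $w'$ is on.
Hence $[w'\,|\,L]$ is all on, and $g$ is on by (d) for the premise.

In the first clause of (8) we have $t\equiv g$, and the premise $w$ has the
same owner. The list $[g]$ is all on, so $g$ is covered by (c) for $w$.
Finally, (d) holds for the second clause of (8), because the least model
satisfies the first clause of the same copy.
\END

\medskip

A {\em block\/} for a word $x$ is a sequence $Y_0,\ldots,Y_{m-1}$ of bits in
$U$, with $m=m_x$, such that
\begin{enumerate}
\item[(a)] the content of $Y_j$ is $Y_{j+1}$ for $j<m-1$, and the content of
 $Y_{m-1}$ is $\hat x$,
\item[(b)] $(Y_i,Y_j,Y_k)$ is active for every triple $(i,j,k)$ of $\Phi_x$.
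\end{enumerate}
The active triples in (b) are called the triples of the block.

\begin{proposition}[All or Nothing]\label{cl:all}
 Every active triple that contains a sealed bit is a triple of some block.
\end{proposition}

{\bf Proof:}
Let $(Z_1,Z_2,Z_3)$ be active and let $Z_r$ be sealed. Then some token $g$ with
owner $Z_r$ and statement $\sy{go}(Z_1,Z_2,Z_3)$ is on. By
Lemma~\ref{cl:sound}(e), it is a member of a list $\Lambda$ that is all on and
for which $\sy{block}(\Lambda)$ is derivable.

By Lemma~\ref{cl:code}, the last step of the derivation has premises
$\sy{code}(\hat x,\hat m,K_x)$, $\sy{up}(\hat m,Y_0,\hat x)$ and
$\sy{gates}(K_x,Y_0,\Lambda)$, for some $x$ and $Y_0$, with $m=m_x$. The second
premise gives bits $Y_0,\ldots,Y_{m-1}$ in $U$ satisfying (a). A bit has only
one content, so for $i<m$ the atom $\sy{up}(\hat\imath,Y_0,z)$ is derivable
only when $z\equiv Y_i$. By the third premise, $\Lambda$ is therefore made up
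of three tokens $g_1,g_2,g_3$ for each triple $(i,j,k)$ of $\Phi_x$, where
$\sy{gate}(Y_i,Y_j,Y_k,g_1,g_2,g_3)\in\Delta$. These tokens are on, so (b)
holds and we have a block.

The token $g$ is one of the three tokens for some $(i,j,k)$. By the form of
(3), its statement is $\sy{go}(Y_i,Y_j,Y_k)$. Hence
$(Z_1,Z_2,Z_3)\equiv(Y_i,Y_j,Y_k)$.
\END

\medskip

{\bf Proof of Theorem~\ref{cl:main}:}
(a) By Proposition~\ref{cl:encoding}, $Q_x$ succeeds iff $x\in L(W)$. A word
$a_0\ldots a_{k-1}$ with $k\leq\ell(x)$ is a prefix of a witness iff $Q_x$
succeeds together with the equations $v_j=b_{a_j}(z_j,z'_j)$, $j<k$, where
$z_j,z'_j$ are new variables.

(b) We reject $Q$ if it is not admissible, if $\Psi'_Q$ is unsatisfiable, or if
an active triple of three open bits violates its equation. In these cases
$I(Q)$ is empty. Otherwise we compute all blocks. A block is determined by its
first bit: we follow the contents until we reach a term that is not a bit, test
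whether this term is some $\hat x$, and check the definition. Since
$|x|\leq|U|$, this takes polynomial time. Let $I(Q)$ be the set of words that
have a block. By (\ref{eq:active}) and Proposition~\ref{cl:all}, $Q$ succeeds
iff some valuation restricts to a solution of $\Phi_x$ on every block for every
$x\in I(Q)$.

The bits that belong to blocks form a forest, in which the parent of a bit is
its content. The root of a tree has content $\hat x$ for some $x$. All blocks
in this tree are blocks for $x$ and have length $m_x$, so they are exactly its
branches. Different trees share no bits and can be treated separately.

For a node $Y$ we compute a set $F(Y)$ of assignments to the path from $Y$ to
the root. If $Y$ is a leaf, $F(Y)$ consists of the solutions of $\Phi_x$ that
agree with the values of the open bits on the branch. These are obtained from
the list $W(x)$. If $Y$ is not a leaf, $F(Y)$ is the intersection, over the
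children $Y'$ of $Y$, of the sets of restrictions of members of $F(Y')$.
Subtrees of different children are disjoint. So, by induction, $F(Y)$ consists
of the assignments that extend to a valuation satisfying all blocks through
$Y$. Thus $Q$ succeeds iff $F$ is nonempty at every root. Each set $F(Y)$ has
at most $|W(x)|$ elements, which gives the time bound.

(c) The symbols $e_0,e_1$ do not occur in schemas. If $Q$ is function-free,
they do not occur in $U$ either, so no bit is open. All branches of a tree can
then be given the same solution of $\Phi_x$. Hence a query that was not
rejected succeeds iff $I(Q)\subseteq L(W)$. The converse reduction is in (a).
\END

\paragraph{Consequences}
Part (c) shows that every language in $\NP$ is Turing equivalent to some
$\QA^0(P)$. The following theorems put no restriction on the terms in queries.

\begin{theorem}\label{cl:few}
 Let $W$ be a search problem such that $|W(x)|$ is bounded by a polynomial in
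 $|x|$. Then there is a finite set $P$ of facts such that $\QA(P)$ and
 $\QA^{\neq}(P)$ are Turing equivalent to $\PRE(W)$. In particular, for some
 $P$ they are Turing equivalent to integer factoring.
\end{theorem}

{\bf Proof:}
With an oracle for $\PRE(W)$ we can list $W(x)$ in polynomial time, by
extending prefixes one letter at a time. Now apply Theorem~\ref{cl:main}(a)
and (b). For factoring, let the only witness for a positive integer be its
sorted list of prime factors, padded to a fixed length. It can be verified in
polynomial time~\cite{AKS}.
\END

\begin{theorem}[Failure of the Dichotomy]\label{cl:ladner}
 If $\PT\neq\NP$, then there is a finite set $P$ of facts such that $\QA(P)$
 and $\QA^{\neq}(P)$ are neither in $\PT$ nor $\NP$-hard, even under Turing
 reductions.
\end{theorem}

The proof, which is in the Appendix, combines Theorem~\ref{cl:main} with the
delayed diagonalization of Ladner~\cite{Ladner}, in the form given by
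Sch\"oning~\cite{Schoning}. A stronger assumption yields an explicit example.

\begin{theorem}\label{cl:eth}
 There is a finite set $P$ of facts such that $\QA^{\neq}(P)$ is decidable in
 time $n^{O(\log n)}$ for queries of length $n$, while $\QA(P)$ is not
 decidable in time $n^{o(\log n)}$ if the Exponential Time Hypothesis holds.
\end{theorem}

{\bf Proof:}
Let $W(x)$ be the set of satisfying assignments of $x$ if $x$ is a padded
propositional formula with at most $(\log_2|x|)^2$ variables, and let it be
empty otherwise. Exhaustive search and Theorem~\ref{cl:main}(b) give the upper
bound. A 3-CNF with $k$ variables can be padded to such a word, and then
reduced to a query of length $2^{O(\sqrt k)}$. Time $n^{o(\log n)}$ would
therefore decide 3-SAT in time $2^{o(k)}$, contrary to the
hypothesis~\cite{IPZ}.
\END

\begin{theorem}\label{cl:undec}
 If $\PT\neq\NP$, then it is undecidable, given a finite set $P$ of facts,
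 whether $\QA(P)$ is in $\PT$, and also whether it is $\NP$-complete. The same
 holds for $\QA^{\neq}(P)$.
\end{theorem}

{\bf Proof:}
Consider a Turing machine $M$. Let $W(x)$ be the set of satisfying assignments
of the formula $x$ if $M$ halts on the empty tape within $|x|$ steps, and let
it be empty otherwise. Construct $P$ by Theorem~\ref{cl:main}. If $M$ halts,
then $L(W)$ differs from SAT on finitely many words, and both problems are
$\NP$-complete by (a). If $M$ does not halt, then every $W(x)$ is empty, and
both problems are in $\PT$ by (b).
\END

\paragraph{}
We close with two comments on the scope of these results.
\begin{enumerate}
\item
 Disequations cannot be replaced by arbitrary negated answers. Suppose that the
 language has infinitely many constants, that queries may contain conjuncts
 $\neg E$ with $E$ an existentially quantified system of equations, and that
 success means satisfiability in the least Herbrand model. Then a simple
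 dichotomy holds. By \cite[Proposition~A.4]{Komara}, the negated conjuncts can
 be tested one at a time against a system of equations. So the problem is in
 $\NP$, and it is in $\PT$ if each predicate has, up to renaming, at most one
 maximally general fact.

 Otherwise some predicate $p$ has maximally general facts $A_1,\ldots,A_r$,
 $r\geq2$, none an instance of another. Represent a Boolean variable by an atom
 $p(\overline{v})$. Instances of $A_1$ stand for true, and instances of
 $A_2,\ldots,A_r$ for false. Every solution has at least one of these two
 readings, and substituting distinct new constants into $A_1$ or $A_2$ gives a
 solution with only one. The readings that falsify a clause of three literals
 are excluded by at most $(r-1)^3$ negated answers. Hence the problem is
 $\NP$-complete.
\item
 We have not shown that every language in $\NP$ is equivalent to some
 $\QA(P)$. Equations can fix arbitrary variables of $\Phi_x$, and this is why
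 Theorem~\ref{cl:main}(b) uses all witnesses. The construction also needs a
 choice between distinct function symbols of positive arity. It does not settle
 the case of languages with only one such symbol.
\end{enumerate}

\appendix
\section{Appendix: Remaining Proofs}\label{sc:app}

\subsection{Proof of Proposition~\protect{\ref{cl:form}}}

Suppose first that $\sigma$ is a solution of $Q$. Lemma~\ref{cl:facts} gives a
substitution $\eta$ for each copy. The copies have disjoint sets of new
variables, so these substitutions and $\sigma^*$ together form a unifier. Hence
$\theta$ exists, and the unifier can be written as $\theta\delta$. The two
sides of a disequation are distinct under $\theta\delta$, and so they are
distinct under $\theta$. For $t\in U$ the term $t\delta$ is proper. Thus every
label in $U$ is mapped by $\delta$ to a truth term. By Lemma~\ref{cl:facts},
so is the flag of every token of $Q$. These labels and flags must therefore be
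variables or truth terms, and $Q$ is admissible.

Give $q_t$ the value of $t\delta$ whenever the latter has a value, and any
value otherwise. Then $\pi(p\theta)$ evaluates to the value of $p\theta\delta$
for each pattern $p$ of a copy. By Lemma~\ref{cl:facts}, $\Psi_Q$ is satisfied.

Conversely, let $Q$ be admissible and let $\nu$ be an assignment to all the
variables $q_t$ which satisfies $\Psi_Q$. For each $q_t$ take a new term
variable $z_t$ and put $\TT{t}\equiv e_{\nu(q_t)}(z_t)$. We define a map $\tau$
on $U$ by recursion:
\begin{enumerate}
\item[(a)] $\tau(t)\equiv\TT{t}$ if $t$ is a variable.
\item[(b)] $\tau(t)\equiv b(\TT{t},\tau(u))$ if $t\equiv b(\alpha,u)$ is a
 sealed bit.
\item[(c)] $\tau(t)\equiv c(\TT{o},\tau(u),\tau(S),\TT{t})$ if
 $t\equiv c(\alpha,u,S,f)$ is a sealed token with owner $o$.
\item[(d)] In all other cases $\tau$ keeps the outermost symbol and is applied
 to the arguments.
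\end{enumerate}
By admissibility, every $\tau(t)$ is proper. Moreover, $\tau$ is injective.
Indeed, $t$ is recovered from $\tau(t)$ by replacing each $\TT{t'}$ by $t'$, by
the label of $t'$, or by the flag of $t'$, according as $t'$ is a variable, a
bit or a token.

Define $\sigma$ on the variables of $Q$ by $(v\sigma)^*\equiv\tau(v\theta)$.
Let $s$ be a term of $Q$. In $s^*$ the first argument of each $b$ or $c$ is a
truth term, and it remains one after $\theta$ is applied. So case (d) applies
at all function symbols of $s^*$, and
\begin{equation}\label{eq:tau}
 \tau(s^*\theta)\equiv(s\sigma)^*.
\end{equation}
It follows that $\sigma$ satisfies the equations of $Q$. Since $\tau$ is
injective, it satisfies the disequations as well.

Now consider an atom $A$ of $Q$ and its copy $\chi$. For an ordinary variable
$v$ put $v\eta\equiv\tau(v\theta)$. For a bit pattern $X$ let $\alpha_X\eta$ be
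the label of $\tau(X\theta)$. For a token pattern $p$ let $\eta$ map its
reserved variable to the flag of $\tau(p\theta)$. This is well defined, because
different patterns have different reserved variables.

The token $\tok{X}{S}\theta$ has owner $X\theta$. Whether it is sealed or open,
$\tau$ gives it the same first argument as it gives to $X\theta$. Induction on
terms now shows that $\tau(p\theta)\equiv p\eta$ for every pattern $p$ of
$\chi$. From $A^*\theta\equiv H_\chi\theta$ and (\ref{eq:tau}) we obtain
$(A\sigma)^*\equiv H_\chi\eta$. By (a)--(d), the term $\tau(p\theta)$ has a
value, namely the value of $\pi(p\theta)$ under $\nu$. These values satisfy
$\chi$, so $A\sigma$ is an instance of a fact by Lemma~\ref{cl:facts}. Thus
$\sigma$ is a solution of $Q$.
\END

\subsection{Proof of Proposition~\protect{\ref{cl:encoding}}}

Let $m=m_x$. Put $Y_m\equiv\hat x$ and $Y_j\equiv b(\alpha_j,Y_{j+1})$ for
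$j<m$, where the $\alpha_j$ are distinct variables. In this proof
$\tok{Y_j}{S}$ denotes the token with owner $Y_j$, statement $S$ and flag
$e_1(0)$. For each triple $(i,j,k)$ of $\Phi_x$, in order, take the three
tokens with statement $\sy{go}(Y_i,Y_j,Y_k)$ and owners $Y_i$, $Y_j$, $Y_k$.
Call the resulting sequence $g_1,\ldots,g_n$. Let $O_j$ be the owner of $g_j$,
and put
\[
 L_j\equiv[g_{j+1},\ldots,g_n]\quad(0\leq j\leq n),\qquad
 w_{j,k}\equiv\tok{O_j}{\sy{wait}(L_k,g_j)}\quad(1\leq j\leq k\leq n).
\]
The atom $\sy{block}(L_0)$ is derivable from $\Pi$, the atoms
$\sy{link}(Y_j,Y_{j+1})$, and one $\sy{gate}$ atom for each triple of $\Phi_x$.
By Lemma~\ref{cl:code}, such a derivation can be computed in polynomial time.

For every $X\in\{Y_0,\ldots,Y_{m-1}\}$ we take the following instances of the
schemas:
\begin{enumerate}
\item[(a)]
 The instances of (1)--(3) that follow this derivation, and (4) with
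 $L\equiv L_0$.
\item[(b)]
 For $1\leq j\leq n$, schema (8) with $w\equiv w_{j,n}$ and $g\equiv g_j$.
 For $1\leq j\leq k<n$, schema (7) with $w\equiv w_{j,k}$,
 $w'\equiv w_{j,k+1}$ and $h\equiv g_{k+1}$.
\item[(c)]
 For $1\leq j\leq n$, schema (5) with $g\equiv g_j$, $L\equiv L_j$ and
 $w\equiv w_{j,j}$. If $X\equiv O_j$, also schema (6) with $g\equiv g_j$ and
 $L\equiv L_j$.
\end{enumerate}
There are polynomially many instances, and their terms have polynomial size.
Introduce a variable $v_t$ for each bit or token $t$ in them. The query $Q_x$
has the atom $r_\chi(v_{t_1},\ldots,v_{t_k})$ for each instance with head
$r_\chi(t_1,\ldots,t_k)$. We write $v_j$ for $v_{Y_j}$. Every $v_j$ occurs in
an atom for schema (3), since $\xi_j$ occurs in $\Phi_x$.

Let $(a_0,\ldots,a_{m-1})$ be a solution of $\Phi_x$. Replace each $\alpha_j$
by $e_{a_j}(0)$. Then all the terms above become proper, and all tokens have
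value $1$. So the Horn clauses of the instances hold. The gate conditions hold
as well, because they are those of the triples of $\Phi_x$. By
Lemma~\ref{cl:facts}, mapping each $v_t$ to the term whose translation is the
instantiated $t$ gives a solution of $Q_x$. It maps $v_j$ to $b_{a_j}(\ldots)$.

Conversely, let $\sigma$ be a solution of $Q_x$. By Lemma~\ref{cl:facts},
$(v_t\sigma)^*$ is a bit or a token, according as $t$ is, and it has a value.
Assign this value to $t$. These values satisfy all the instances. By (a),
$\tok{X}{\sy{safe}(L_0)}$ is true for every $X$. By (b),
$\tok{X}{\sy{leads}(w_{j,j},L_j,g_j)}$ is true for all $X$ and $j$, and so is
the implication
\begin{equation}\label{eq:fire}
 w_{j,j}\wedge g_{j+1}\wedge\ldots\wedge g_n\rightarrow g_j .
\end{equation}
Suppose that $\tok{X}{\sy{safe}(L_{j-1})}$ is true for every $X$. Then
$w_{j,j}$ is true by (6), and so $\tok{X}{\sy{safe}(L_j)}$ is true for every
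$X$ by (5). By induction, all $w_{j,j}$ are true. Now (\ref{eq:fire}) shows
that $g_n,g_{n-1},\ldots,g_1$ are true, in this order. The gate conditions then
say that the values of $Y_0,\ldots,Y_{m-1}$ form a solution of $\Phi_x$.
\END

\subsection{Proof of Theorem~\protect{\ref{cl:ladner}}}

Let $M_1,M_2,\ldots$ be an effective enumeration of the deterministic machines
with polynomial clocks. Since $\PT\neq\NP$, each $M_i$ disagrees with SAT on
infinitely many words. Consider a machine which, on input $n$, finds by
exhaustive search for each $i\leq n$ a word $y$ with $|y|>2^n$ on which $M_i$
disagrees with SAT. After finding each such word it runs for more than
$2^{|y|}$ further steps. Let $r(n)$ be its running time, and put
\[
 n_0=1,\qquad n_{j+1}=r(n_j),\qquad
 G=\{k\mid n_j\leq k<n_{j+1}\text{ for some even }j\}.
\]
Whether $k\in G$ can be decided in time polynomial in $k$: compute
$n_1,n_2,\ldots$ and stop when a run exceeds $k$ steps. By construction,
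whenever $i\leq n_j$, the machine $M_i$ disagrees with SAT on a word $y$ with
\begin{equation}\label{eq:gap}
 2^{n_j}<|y|\quad\text{and}\quad 2^{|y|}<n_{j+1}.
\end{equation}
Let $W(x)$ be the set of satisfying assignments of the formula $x$ if
$|x|\in G$, and let it be empty otherwise. Take $P$ from
Theorem~\ref{cl:main}. It suffices to show that $\QA(P)$ is not in $\PT$ and
that $\QA^{\neq}(P)$ is not $\NP$-hard.

If $\QA(P)\in\PT$, then some $M_i$ decides $L(W)$. Choose an even $j$ with
$n_j\geq i$, and $y$ as in (\ref{eq:gap}). Then $|y|\in G$, so $L(W)$ and SAT
agree on $y$. This is a contradiction.

Suppose that SAT is Turing reducible to $\QA^{\neq}(P)$. Consider the following
algorithm. On input $y$ it runs the reduction, under its polynomial clock, and
answers each oracle question $Q$ by Theorem~\ref{cl:main}(b). For $x\in I(Q)$
it computes $W(x)$ by exhaustive search if $|x|\leq\log_2|y|$, and uses the
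empty list otherwise. The algorithm runs in polynomial time, so it computes the
same function as some $M_i$. All words $x$ that it considers have length at
most $p(|y|)$, for a fixed polynomial $p$.

Choose an odd $j$ so large that $n_j\geq i$ and $p(k)<2^k$ for all
$k>2^{n_j}$. Take $y$ as in (\ref{eq:gap}). If the algorithm uses the empty
list for $x$ on input $y$, then
\[ n_j<\log_2|y|<|x|\leq p(|y|)<n_{j+1}. \]
Hence $|x|\notin G$, and $W(x)$ is indeed empty. So every oracle question is
answered correctly, and $M_i$ agrees with SAT on $y$. This contradicts the
choice of $y$.
\END

\end{document}
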